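# A Sharp Learnability Threshold for Long-Memory Bandits with a First-Order Moving Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-Memory AutoRegressive Bandits (LM-ARBs) have no moving-average term and a single fractional parameter shared by all actions. We determine how far these two restrictions can be relaxed when the moving average has order one. Each action has its own moving-average coefficient in $[-\alpha,\beta]$, where $0\le\alpha\le\beta<1$, and its own memory parameter in a closed subinterval of $[0,1/2)$ of width $w$. Suppose there are at least three actions, the autoregressive coefficients are non-negative and stable, and the noise is i.i.d. subgaussian. We prove that the minimax regret over $T$ rounds is $\widetilde\Theta(\sqrt T)$ if $w=0$ or $\alpha+\beta+w\le1$, and $\Theta(T)$ otherwise. In the linear lower bound, every action has a stationary and invertible ARFIMA filter, and only one intercept is unknown. The bound holds even under a prior that locates this intercept with exponential accuracy.

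## 1 Introduction

Autoregressive Fractionally Integrated Moving-Average (ARFIMA) processes are the standard parametric model of long memory (Granger and Joyeux [1980], Hosking [1981]). Anonymous [2025] brought them to bandits. Their learner estimates the fractional parameter $d$, inverts the filter, and acts on the reconstructed process. They state a regret bound of order $\widetilde{\mathcal O}(T^{2d+1/2})$ and propose adding a moving-average part as future work.

An extension looks routine when every action has an invertible filter. The learner, however, must invert the filter created by *switching* between actions, and it must switch to collect the optimal reward. We show that long memory can make this inversion exponentially unstable along every nearly optimal way of playing. When that happens, no algorithm has sublinear regret.

### 1.1 Original Contribution

We study ARFIMA$(p,d,1)$ rewards whose parameters all depend on the action, under Assumptions 2.1–2.3. Moving-average coefficients lie in $[-\alpha,\beta]$ with $0\le\alpha\le\beta<1$, and memory parameters lie in an interval of width $w$.

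- **Lower bound (Theorem 4.2).** If $w>0$ and $\alpha+\beta+w>1$, every policy suffers linear regret on a three-action family with one unknown intercept. The noise in this family is Gaussian plus rare bounded jumps.
- **Sharpness (Theorems 4.1 and 4.3).** In all other cases, regret $\widetilde{\mathcal O}(\sqrt T)$ is attainable, by a computationally inefficient algorithm. This includes LM-ARBs for every value of their fractional parameter.

Thus action-dependent memory alone is learnable, and so is an action-dependent first-order moving average alone. Together they need not be.

### 1.2 Related Work

Bacchiocchi et al. [2024] introduced autoregressive bandits, proved that the myopic policy is optimal, and obtained $\widetilde{\mathcal O}(\sqrt T)$ regret. Theorem 2.4 adapts their argument. That paper and Anonymous [2025] are the closest to ours, and neither treats moving averages or gives a regret lower bound.

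For linear bandits with a known finite memory, Liu and Jia [2026] show that memory has only an additive cost. Chen et al. [2023] prove linear regret for restless autoregressive arms, against a benchmark that knows the arms' current states. Our benchmark knows the parameters but sees only its own past rewards.

Leipus and Surgailis [2013] study fractional filters whose memory parameter changes exogenously. Chan and Tong [2010] show that reconstruction errors in nonlinear ARMA models generically decay or grow geometrically. It is also classical that switching between stable systems can cause instability (Liberzon [2003]). A regret lower bound needs more, because the learner controls the switching and could spend a vanishing fraction of rounds suppressing the instability. We rule this out with a positivity property that holds for every action sequence. To our knowledge, the resulting threshold is new.

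The upper bound uses SquareCB (Foster and Rakhlin [2020], building on Abe and Long [1999]) and exponential weights (Cesa-Bianchi and Lugosi [2006]). The lower bound borrows the idea of sign patterns in reciprocal power series from Kaluza [1928], and the principle that arrivals see time averages from Wolff [1982]. Its link between instability and information is in the spirit of data-rate theorems (Nair and Evans [2004]).

## 2 Problem Formulation

We introduce the setting (Section 2.1), the assumptions (Section 2.2) and the regret (Section 2.3). We then give a condition under which switching is harmless (Section 2.4).

**Notation.** We write $[\![n]\!]=\{1,\dots,n\}$ and $(1-z)^a=\sum_{j\ge0}\psi_j(a)z^j$, where $\psi_j(a)=\prod_{i=1}^j\frac{i-1-a}{i}$. The backshift operator is $B$. Sequences vanish at times $t\le0$ unless stated otherwise. For a matrix, $\|\cdot\|$ is the largest absolute row sum.

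### 2.1 ARFIMA Bandits

Each action $u\in[\![n]\!]$ has a filter
$$\sum_{j\ge0}h_j(u)z^j=(1+\theta(u)z)(1-z)^{-d(u)}.$$
At round $t$ the learner plays $u_t$, earns $x_t$ and observes $y_t$, where
$$x_t=\phi_0(u_t)+\sum_{i=1}^p\phi_i(u_t)x_{t-i}+\sum_{j\ge0}h_j(u_t)\varepsilon_{t-j},\qquad y_t=(1-B)^{d_0}x_t. \tag{1}$$
The noise $(\varepsilon_t)_{t\ge1}$ is i.i.d., zero-mean and $\sigma^2$-subgaussian. The parameters, including $d_0\in[0,1/2]$, are unknown.

Taking $\theta(u)=d(u)=0$ gives the LM-ARB model. Taking $d_0=0$ makes the reward observable, and a constant action then generates an ARFIMA$(p,d(u),1)$ process started from zero.

### 2.2 Assumptions

**Assumption 2.1.** (Non-negativity and boundedness). For every $u$, $\phi_0(u)\in[0,m]$ and $\phi_i(u)\ge0$ for $i\in[\![p]\!]$.

**Assumption 2.2.** (Stability). For every $u$, $\sum_{i=1}^p\phi_i(u)\le\Gamma<1$.

**Assumption 2.3.** (Stationarity and invertibility). For every $u$, $\theta(u)\in[-\alpha,\beta]$ and $d(u)\in[d_-,d_+]$, where $0\le\alpha\le\beta<1$ and $0\le d_-\le d_+<1/2$.

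We set $w=d_+-d_-$. The first two assumptions are those of Bacchiocchi et al. [2024]. The condition $\alpha\le\beta$ covers both non-negative and symmetric ranges of moving-average coefficients.

### 2.3 Policy and Regret

A policy $\pi$ maps past actions, past observations and a random seed to an action. It may depend on the constants in the assumptions. Define
$$\bar x_t(u)=\phi_0(u)+\sum_{i=1}^p\phi_i(u)x_{t-i}+\sum_{j\ge1}h_j(u)\varepsilon_{t-j},\qquad \rho_t=\max_u\bar x_t(u)-\bar x_t(u_t).$$
The system (1) is triangular with unit diagonal. An agent who knows the parameters can therefore compute $\bar x_t$ from its own observations. Let $\pi^*$ be the policy that maximizes $\bar x_t$, and let $x_t^*$ be its rewards. The regret is
$$R(\pi,T)=\mathbb E\sum_{t=1}^T(x_t^*-x_t).$$
We score the true rewards $x_t$, whereas Anonymous [2025] score the learner's reconstruction of them.

**Theorem 2.4.** *(Optimal Policy) Under Assumptions 2.1 and 2.2, $\pi^*$ is optimal, and every policy satisfies*
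$$\mathbb E\sum_{t=1}^T\rho_t\le R(\pi,T)\le\Big(1+\frac{p\Gamma}{1-\Gamma}\Big)\mathbb E\sum_{t=1}^T\rho_t.$$

### 2.4 On the Invertibility of the Switched Filter

For an action sequence, let $\mathbf H$ be the lower triangular $T\times T$ matrix with entries $\mathbf H_{ts}=h_{t-s}(u_t)$. Recovering the noise requires inverting $\mathbf H$.

**Theorem 2.5.** *(Polynomial Invertibility) Under Assumption 2.3, if $w=0$ or $\alpha+\beta+w\le1$, then $\|\mathbf H^{-1}\|\le8T$ for every action sequence.*

## 3 Algorithm

Call a parameter vector $M$ satisfying the assumptions a *model*. Given the history, a model determines reconstructions $x^M$ and $\varepsilon^M$ through (1). It then predicts the observation under action $u$ to be
$$f_t^M(u)=\bar x_t^M(u)+\sum_{j\ge1}\psi_j(d_0)x^M_{t-j}.$$
For the true model we drop the superscript. Then $y_t=f_t(u_t)+\varepsilon_t$ and $\rho_t=\max_uf_t(u)-f_t(u_t)$.

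Let $C_0$ be a large absolute constant. Let $\mathcal G$ be a $T^{-C_0}$-net of the models in the supremum norm, with intercepts measured in units of $m$. It can be chosen with $\log|\mathcal G|=\mathcal O(n(p+1)\log T)$. Set
$$Y=\frac{C_0(m+\sigma)\log(nT)}{1-\Gamma},\qquad \gamma=\frac1Y\sqrt{\frac{nT}{\log|\mathcal G|}},$$
and let $[\,\cdot\,]$ denote clipping to $[-Y,Y]$.

**Algorithm `ARFIMA-SquareCB`.** For $t\in[\![T]\!]$:

1. Give each $M\in\mathcal G$ weight proportional to $\exp\big(-\frac1{8Y^2}\sum_{s<t}([f_s^M(u_s)]-[y_s])^2\big)$.
2. Let $\hat f_t(u)$ be the weighted average of $[f_t^M(u)]$, and let $\hat u$ maximize it.
3. Play each $u\ne\hat u$ with probability $1/\big(n+\gamma(\hat f_t(\hat u)-\hat f_t(u))\big)$, and play $\hat u$ otherwise.

The grid is exponentially large in $n(p+1)$. The algorithm serves only to show that the lower bound is sharp.

## 4 Regret Analysis

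We state the upper bound (Section 4.1), the lower bound (Section 4.2) and the resulting threshold (Section 4.3). All proofs are in Appendix A.

### 4.1 Upper Bound

**Theorem 4.1.** *Under Assumptions 2.1–2.3, if $w=0$ or $\alpha+\beta+w\le1$, then for $T\ge2$,*
$$R(\texttt{ARFIMA-SquareCB},T)=\mathcal O\left(\frac{(m+\sigma)\,n\,(p+1)^{3/2}\sqrt T\log^{3/2}(nT)}{(1-\Gamma)^2}\right).$$

For LM-ARBs, this bound has no factor $T^{2d_0}$, although it scales with $n$ rather than $\sqrt n$.

### 4.2 Lower Bound

**Theorem 4.2.** *(Linear Regret) Fix $m,\sigma>0$ and ranges as in Assumption 2.3, with $w>0$ and $\alpha+\beta+w>1$. There are constants $c,T_0>0$, an interval $I\subset(0,m)$ of positive length, and a family of three-action instances with $p=0$ and $d_0=0$, indexed by $\mu=\phi_0(1)$. All other parameters and the subgaussian noise law are fixed, and the assumptions hold for $\mu\in I$. Every policy $\pi$ satisfies:*

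*(a) $\sup_{\mu\in I}R_\mu(\pi,T)\ge cT$ for all $T\ge T_0$;*

*(b) $\limsup_{T\to\infty}R_\mu(\pi,T)/T\ge c$ for Lebesgue-almost every $\mu\in I$;*

*(c) $\mathbb E_{\mu\sim\mathcal N(\mu_0,\tau^2)}R_\mu(\pi,T)\ge cT$ for all $T\ge T_0$, $\mu_0\in I$ and $\tau\in[e^{-cT},c]$.*

By (b), the hard instances are not exceptional within the family. By (c), initial knowledge of $\mu$ to polynomial accuracy does not help.

In the construction, the optimal policy plays action 1 right after a jump in the noise, action 2 one round later, and action 3 otherwise. An error in $\mu$ enters the reconstructed noise whenever action 1 is played. Above the threshold, the subsequent actions reverse the sign of that error's total mass. Action 1 has the longest memory, so it accumulates these masses, and the reversal turns its negative feedback into positive feedback. The error then grows exponentially unless the learner deviates in a constant fraction of rounds.

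### 4.3 The Threshold

Let $R^*(T)=\inf_\pi\sup R(\pi,T)$, with the supremum over all models and noise laws.

**Theorem 4.3.** *Fix $n\ge3$, $p\ge0$, $m,\sigma>0$ and the other constants in Assumptions 2.1–2.3. As $T\to\infty$,*
$$R^*(T)=\begin{cases}\widetilde\Theta(\sqrt T)&\text{if }w=0\text{ or }\alpha+\beta+w\le1,\\ \Theta(T)&\text{otherwise.}\end{cases}$$

## 5 Examples

Table 1 applies Theorem 4.3. Its last two rows show that the threshold is discontinuous at $w=0$: an arbitrarily small spread of memory parameters can destroy learnability.

| Range of $\theta(u)$ | Range of $d(u)$ | Minimax regret |
|---|---|---|
| $\{0\}$ | $[0,0.49]$ | $\widetilde\Theta(\sqrt T)$ |
| $[0,0.9]$ | $[0.2,0.3]$ | $\widetilde\Theta(\sqrt T)$ |
| $[0,0.9]$ | $[0.2,0.31]$ | $\Theta(T)$ |
| $[-0.5,0.5]$ | $\{0.35\}$ | $\widetilde\Theta(\sqrt T)$ |
| $[-0.5,0.5]$ | $[0.35,0.3501]$ | $\Theta(T)$ |

Table 1: Minimax regret with at least three actions.

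## 6 Conclusion

For the ranges in Assumption 2.3 and at least three actions, we have located exactly where LM-ARBs with action-dependent memory and a first-order moving average stop being learnable. The result is asymptotic. Our constant $c$ is extremely small and $T_0$ is extremely large, so we make no claim about practical horizons. We leave open the corresponding thresholds for two actions, for purely Gaussian noise and for $\alpha>\beta$, as well as the design of an efficient algorithm.

## A Omitted Proofs

### A.1 Proof of Theorem 2.4

For $p=0$ we have $x_t^*-x_t=\rho_t$. For $p\ge1$, run both policies on the same noise. As a function of $(x_{t-1},\dots,x_{t-p})$, the quantity $\max_u\bar x_t(u)$ is non-decreasing and $\Gamma$-Lipschitz in the supremum norm. By induction,
$$0\le\rho_t\le x_t^*-x_t\le\rho_t+\Gamma\max_{i\in[\![p]\!]}(x^*_{t-i}-x_{t-i}).$$
A second induction gives $x_t^*-x_t\le\sum_{s\le t}\Gamma^{\lceil(t-s)/p\rceil}\rho_s$. Summing over $t$ proves the theorem. ∎

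### A.2 Proof of Theorem 2.5

Call a power series *averaging* if its constant term is positive, its other coefficients are non-positive, and all its coefficients sum to zero.

We factor each filter as $A_u(z)F(z)$, with $F$ independent of $u$. If $w=0$, take $F=(1-z)^{-d_-}$ and $A_u=1+\theta(u)z$.

If $\alpha+\beta+w\le1$, take $F=(1-\alpha z)(1-z)^{-1-d_-}$. The extra factor $1-z$ is the Eneström–Kakeya device. With $v=d(u)-d_-$,
$$A_u=(1-z)^{1-v}+(\alpha+\theta(u))\,z\,W(z),\qquad W(z)=\frac{(1-z)^{1-v}}{1-\alpha z}.$$
We have $W_1=\alpha+v-1\le0$, and then $W_j=\alpha W_{j-1}+\psi_j(1-v)\le0$ for $j\ge2$. The linear coefficient of $A_u$ is $\alpha+\theta(u)+v-1\le0$. Its later coefficients are non-positive and $A_u(1)=0$, so $A_u$ is averaging.

In both cases $\mathbf H=(\mathbf I-\mathbf S)\mathbf F$, where $\mathbf F$ is the Toeplitz matrix of $F$ and $\mathbf S$ is strictly lower triangular with $\|\mathbf S\|\le1$. Hence $\|(\mathbf I-\mathbf S)^{-1}\|\le T$. In the second case $\alpha\le1/2$, so $1/F$ is always a product of at most three series with absolute coefficient sum at most 2. Thus $\|\mathbf F^{-1}\|\le8$. ∎

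### A.3 Proof of Theorem 4.1

We use two published facts.

- For predictions and outcomes in $[-Y,Y]$, the weighted average in steps 1–2 has cumulative square loss at most that of any $M\in\mathcal G$ plus $8Y^2\log|\mathcal G|$ (Cesa-Bianchi and Lugosi [2006], Chapter 3).
- For the distribution $P$ in step 3 and every $f\in[-Y,Y]^n$ (Foster and Rakhlin [2020], Lemma 3),
$$\sum_uP(u)\big(\max f-f(u)\big)\le\frac{2n}\gamma+\gamma\sum_uP(u)\big(\hat f_t(u)-f(u)\big)^2.$$

Let $\Xi$ be the maximum of $|\varepsilon_t|$ and $|\sum_jh_j(u)\varepsilon_{t-j}|$ over all $u$ and $t\le T$. Along any action sequence, $|y_t|$ and $|f_t(u)|$ are at most $3(m+\Xi)/(1-\Gamma)$. Since $\sum_{j<T}h_j(u)^2=\mathcal O(\log T)$, subgaussian tail bounds give $\mathbb E\rho_t^2=\mathcal O(Y^2)$. They also give an event $\mathcal E$ of probability at least $1-T^{-2}$ on which all $|y_t|$ and $|f_t(u)|$ are at most $Y/2$.

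Each prediction is a sum of a bounded number of matrix products, each with a bounded number of factors, applied to the observations and intercepts. The factors are the fractional, autoregressive and moving-average matrices and $\mathbf H^{-1}$. All have norm $\mathcal O(T)$, by Theorem 2.5 in the last case.

Since $|\psi_j'(a)|\le j$ for $|a|\le1/2$, the factors other than $\mathbf H^{-1}$ are $\mathcal O(T^2)$-Lipschitz in the model. The identity $\mathbf H_1^{-1}-\mathbf H_2^{-1}=\mathbf H_1^{-1}(\mathbf H_2-\mathbf H_1)\mathbf H_2^{-1}$ shows that $\mathbf H^{-1}$ is $\mathcal O(T^4)$-Lipschitz. For large $C_0$, the grid point $M$ nearest the truth therefore satisfies $|f_t^M(u)-f_t(u)|\le Y/T$ on $\mathcal E$.

Let $\tilde f_t(u)$ be the conditional mean of $[f_t(u)+\varepsilon_t]$ given the past. On $\mathcal E$,
$$|\tilde f_t(u)-f_t(u)|\le\mathbb E(|\varepsilon_1|-Y/2)_+\le Y/T.$$
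Taking expectations in the first fact gives
$$\mathbb E\sum_t\big(\hat f_t(u_t)-\tilde f_t(u_t)\big)^2\le8Y^2\log|\mathcal G|+\mathbb E\sum_t\big([f^M_t(u_t)]-\tilde f_t(u_t)\big)^2\le8Y^2(\log|\mathcal G|+1).$$
Apply the second fact with $f=\tilde f_t$, and bound $\mathbb E[\rho_t\mathbf 1_{\mathcal E^c}]=\mathcal O(Y/T)$ by Cauchy–Schwarz. This yields $\mathbb E\sum_t\rho_t=\mathcal O(Y\sqrt{nT\log|\mathcal G|})$, and Theorem 2.4 completes the proof. ∎

### A.4 Proof of Theorem 4.2

Rescaling intercepts and noise by $\min(\sigma,m/3)$ reduces the claim to $m=3$ and $\sigma=1$.

#### The instances

Choose $v\in(0,w)$ with $\alpha+\beta+v>1$. Because $\alpha\le\beta$, there is $a\in[0,\alpha]$ with
$$1-\beta-v<a<(1-v)/2.$$
Put $K=3/(1-\beta)$. Choose $b\in(0,\beta)$ so close to $\beta$ that
$$\kappa:=a+b+v-1>0\quad\text{and}\quad(\beta-b)K\le\beta. \tag{2}$$
Note that $\kappa<1$. Put $\Lambda=8K^2/\kappa\ge2K$ and $d=d_-+v$. Let $\delta=v/k$ for a large integer $k$, so that $d+\delta\le d_+$. The actions are:

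| $u$ | $\theta(u)$ | $d(u)$ | $\phi_0(u)$ |
|---|---|---|---|
| 1 | $\beta$ | $d+\delta$ | $\mu$ |
| 2 | $b$ | $d$ | $1$ |
| 3 | $-a$ | $d-v$ | $1+(G_2+G_3)/2$ |

Here $G_j=h_j(2)-h_j(3)$. The noise is
$$\varepsilon_t=\chi_t-\eta+\eta\zeta_t,$$
with independent $\chi_t\sim\mathrm{Bernoulli}(\eta)$ and $\zeta_t\sim\mathcal N(0,1)$. It is 1-subgaussian for $\eta\le1/2$.

Let $\mu^\circ=1-(\beta-b)(1+d)/2$ and $I=[\mu^\circ-\Delta,\mu^\circ+\Delta]$, with $\Delta$ given by Lemma A.1. Until the last step of the proof, expectations include the prior $\mu\sim\mathcal N(\mu_0,\tau^2)$, where $\mu_0\in I$ and $0<\tau\le\eta$.

We will fix $\eta$ first, then $\delta$, then $T_0$. All estimates are uniform in the policy, $\mu_0$ and $\tau$.

#### Step 1: the optimal pattern

Let $\bar u_t=1$ if $\chi_{t-1}=1$. Let $\bar u_t=2$ if $\chi_{t-1}=0$ and $\chi_{t-2}=1$. Let $\bar u_t=3$ otherwise.

**Lemma A.1.** *There is $\Delta>0$ such that, as $\eta\to0$, uniformly in $t$ and in small $\delta$,*
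$$\mathbb P(u_t\ne\bar u_t)\le o(\eta)+\mathbb E\rho_t/\Delta.$$

*Proof.* For $j\ge1$,
$$G_j=\big(\psi_j(-d)-\psi_j(-d_-)\big)+b\,\psi_{j-1}(-d)+a\,\psi_{j-1}(-d_-).$$
The decrement
$$\psi_j(-x)-\psi_{j+1}(-x)=\frac{x(1-x)(x+1)\cdots(x+j-1)}{(j+1)!}$$
increases with $x\in[0,1/2]$. Hence $G_j$ decreases strictly to zero from $G_1=1+\kappa<2$. In particular $\phi_0(3)\in[0,3]$.

At $\delta=0$ we have $h_j(1)-h_j(2)=(\beta-b)\psi_{j-1}(-d)$. This equals $\beta-b$ for $j=1$ and is at most $(\beta-b)d$ afterwards.

Set $h_\infty=0$. At $\delta=0$ and $\mu=\mu^\circ$, it follows that $\phi_0(u)+h_j(u)$ is maximized at $u=\min(j,3)$, with a margin bounded below over $j\in\{1,2,\dots,\infty\}$. Choose $\Delta$ so small that $I\subset(0,1)$ and the margin is at least $3\Delta$ whenever $|\mu-\mu^\circ|\le2\Delta$ and $\delta$ is small.

Let $J=\lceil\eta^{-1/8}\rceil$ and write
$$\bar x_t(u)=\phi_0(u)+\sum_{j=1}^Jh_j(u)\chi_{t-j}+\mathrm{rem}_t(u).$$
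The bound $|h_j(u)|\le2\psi_{j-1}(-d_+)$ is square summable. By independence,
$$\mathbb E\,\mathrm{rem}_t(u)^4=\mathcal O\Big(J^4\eta^4+\eta\sum_{j>J}h_j(u)^4+\eta^2\Big)=o(\eta).$$
Two jumps occur in the last $J$ rounds with probability at most $J^2\eta^2$. Also, $\mathbb P(|\mu-\mu^\circ|>2\Delta)\le\eta^2/\Delta^2$. So, outside an event of probability $o(\eta)$, all remainders are at most $\Delta$ in absolute value and $\bar u_t$ is best by a margin of at least $\Delta$. There, $u_t\ne\bar u_t$ implies $\rho_t\ge\Delta$. ∎

#### Step 2: sensitivity along an arbitrary action sequence

Define $\nu_j$ and $g_j$ by
$$1-\sum_{j\ge1}\nu_jz^j=(1-az)(1-z)^v,\qquad g(z)=\sum_{j\ge0}g_jz^j=(1-z)^{-\delta}.$$
Put $v_1=1-2a\in(v,1]$. For $j\ge2$, the $j$-th coefficient of $(1-az)(1-z)^W$ is $\psi_{j-1}(W)\big(\frac{j-1-W}j-a\big)$. Consequently,
$$(1-az)(1-z)^W\text{ is averaging for }0<W\le v_1. \tag{3}$$
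Moreover $\nu_j>0$, $\sum_j\nu_j=1$, $\nu_1=a+v$ and $\nu_j=\mathcal O(j^{-1-v})$.

Fix the actions and observations. The reconstructed noise $\varepsilon^\mu$ is affine in $\mu$, and its slope $\dot\varepsilon$ depends only on the actions. Define
$$e=(1+\beta)(1-B)^{-d}\dot\varepsilon,\qquad r_t=1+\sum_{j\ge1}g_je_{t-j},$$
so that $r_t=1$ for $t\le1$. Let $S_t(u)$ be $1+\beta$ times the slope in $\mu$ of $\phi_0(u)+\sum_{j\ge0}h_j(u)\varepsilon^\mu_{t-j}$. Then
$$\begin{aligned}S_t(1)&=e_t+r_t+\beta(e_{t-1}+r_{t-1}),\\ S_t(2)&=e_t+be_{t-1},\\ S_t(3)&=e_t-\textstyle\sum_{j\ge1}\nu_je_{t-j}.\end{aligned} \tag{4}$$
Because $y_t$ is held fixed, $S_t(u_t)=0$. This equation determines $e_t$ from $u_1,\dots,u_t$.

**Lemma A.2.** *For small $\delta$, the following hold.*

*(i) Define $\omega_j$ by $1-\sum_{j\ge1}\omega_jz^j=1/(1+\Lambda(g(z)-1))$. Then $\omega_j\ge g_j(3j)^{-6\Lambda\delta}$ and $\sum_j\omega_j=1$.*

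*(ii) The series $U(z)=\sum_{i\ge0}(1-1/K)^i(1-az)(1-z)^{v+(i+1)\delta}$ is averaging.*

*Proof.* (i) Let $\omega(z)=\sum_j\omega_jz^j$. From $(1-z)g'=\delta g$ we get
$$(1-z)\omega'=\delta\big(\Lambda-(2\Lambda-1)\omega+(\Lambda-1)\omega^2\big).$$
Comparing coefficients gives $\omega_1=\Lambda\delta\ge g_1$ and, inductively, $(j+1)\omega_{j+1}\ge(j-2\Lambda\delta)\omega_j>0$. We also have $(j+1)g_{j+1}=(j+\delta)g_j$. So from $j$ to $j+1$, the ratio $\omega_j/g_j$ is multiplied by at least $1-3\Lambda\delta/j\ge\exp(-6\Lambda\delta/j)$. This proves the lower bound.

Positivity and the defining identity give $\omega_j\le\Lambda g_j$, so the series converges on $[0,1)$. Letting $z\uparrow1$ gives $\sum_j\omega_j=1$.

(ii) By (3), the terms with exponent at most $v_1$ are averaging. For $j\ge1$, the $j$-th coefficient of the term $i=0$ is at most $-c'(1+j)^{-1-v_1}$, with $c'>0$ independent of small $\delta$.

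For the other terms, use the norm $\|f\|_*=\sup_j(1+j)^{1+v_1}|f_j|$. It is bounded on $(1-z)^W$ for $W\in[v_1,v_1+1]$. Multiplying by $1-z$ or $1-az$ increases it by a factor of at most 5. The terms with exponent above $v_1$ therefore have total norm
$$\mathcal O\Big(\sum_{i+1>(v_1-v)/\delta}(1-1/K)^i\,5^{(i+1)\delta}\Big),$$
which is below $c'$ for small $\delta$. Finally, the series converges in $\ell_1$, and each of its terms has coefficient sum zero. ∎

The next lemma shows that no choice of actions can cancel the accumulated error $r_t$.

**Lemma A.3.** *For small $\delta$, every action sequence satisfies $r_t>0$ and $|e_t|\le Kr_t$ for all $t$, and*
$$r_t=\sum_{j\ge1}\omega_j\,(r_{t-j}+e_{t-j}/\Lambda). \tag{5}$$
*Moreover, as $\delta\to0$, uniformly in $t$ and in the sequence,*
$$|r_{t-1}/r_t-1|+\sum_{j\ge1}\nu_j|r_{t-j}/r_t-1|\to0. \tag{6}$$

*Proof.* We have $r-1+e/\Lambda=\Lambda^{-1}\big(1+\Lambda(g(B)-1)\big)e$. Applying $1-\omega(B)$ gives (5).

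We use three consequences of the product formula for $g_j$:
$$g_j\ge\delta/j,\qquad0\le g_j-g_{j+i}\le ig_j/j,\qquad\sum_{j=1}^Ng_j\le(3N)^\delta-1.$$
Put $L=\lceil\delta^{-4/v}\rceil$ and $A=\lceil\log\log(1/\delta)\rceil$. We prove by induction on $t$ that, for all $s,s'\le t$,
$$r_s>0,\qquad|e_s|\le Kr_s,\qquad r_{s'}\le2r_s\ \text{ if }|s-s'|\le L.$$
This is clear for $t=0$. Assume it for $t-1$. Since $\Lambda\ge2K$, (5) gives
$$\sum_j\omega_jr_{s-j}\le2r_s\qquad(s\le t). \tag{7}$$
In particular $r_t>0$.

*Slow variation.* For $s=t-i$ with $1\le i\le L$,
$$r_t-r_s=\sum_{j=1}^ig_je_{t-j}+\sum_{j\ge1}(g_{j+i}-g_j)e_{s-j}.$$
In the first sum, $r_{t-j}\le2r_s$. In the second, $r_{s-j}\le2^Ar_s$ for $j\le AL$. For $j>AL$, Lemma A.2(i) gives
$$g_j-g_{j+i}\le\omega_jL(3j)^{6\Lambda\delta}/j\le2\omega_j/A.$$
With (7), these bounds yield
$$|r_t/r_s-1|\le K\Big((2+2^A)\big((3AL)^\delta-1\big)+4/A\Big). \tag{8}$$
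The right side tends to zero with $\delta$, which proves the third claim at $t$.

*Actions 1 and 2.* By (4), $|e_t|\le r_t+\beta(K+1)r_{t-1}$. Since $1+\beta(K+1)<K$, (8) gives $|e_t|\le Kr_t$.

*Action 3.* Let $\varphi^\pm=r\pm e/K$. These sequences equal 1 at times $\le0$ and are non-negative before $t$. We must show that $\varphi_t^\pm\ge0$. If $F$ is averaging, then
$$\varphi^\pm_t<0\quad\Longrightarrow\quad\big(F(B)(\varphi^\pm-1)\big)_t=\sum_{j\ge0}F_j\varphi^\pm_{t-j}<0. \tag{9}$$
Put $X=(1-B)^\delta$ and $c_\pm=1\mp1/K$. The definition of $r$ gives $X(\varphi^\pm-1)=(1-c_\pm X)e$. The equation $S_t(3)=0$ reads $((1-aB)X^ke)_t=0$.

Since $U(B)=(1-aB)X^{k+1}(1-c_+X)^{-1}$, we obtain $(U(B)(\varphi^+-1))_t=0$. Lemma A.2(ii) and (9) give $\varphi_t^+\ge0$.

For the other sign, telescoping gives
$$\sum_{i=0}^{k-1}c_-^i\big((1-aB)X^{i+1}(\varphi^--1)\big)_t=\big((1-aB)(1-c_-^kX^k)e\big)_t=e_t-ae_{t-1}.$$
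If $\varphi_t^-<0$, the left side is negative by (3) and (9). But the right side then exceeds $K(r_t-ar_{t-1})$, which is non-negative because $a<1/2$. This contradiction completes the induction.

For (6), lags $j\le L$ are covered by (8). For $j>L$ we have $\nu_j/\omega_j=\mathcal O(\delta^{-1}j^{-v/2})=\mathcal O(\delta)$. By (7), these lags contribute $\mathcal O(\delta)$. ∎

#### Step 3: low regret forces exponential growth

**Lemma A.4.** *For small $\eta$, and then for small $\delta$, there are $c_0,\lambda>0$ such that, for large $T$,*
$$\mathbb E\sum_{t\le T}\rho_t\le c_0T\quad\Longrightarrow\quad\mathbb E\max_{t\le T}\log r_t\ge\lambda T-1.$$

*Proof.* Put $\xi_t=e_t/r_t\in[-K,K]$ and $\bar\xi=T^{-1}\sum_{t\le T}\mathbb E\xi_t$. By (4) and (6), up to an error $o_\delta(1)$ that vanishes uniformly with $\delta$,
$$\xi_t=\begin{cases}-(1+\beta)-\beta\xi_{t-1}&\text{if }u_t=1,\\-b\,\xi_{t-1}&\text{if }u_t=2,\\ \sum_j\nu_j\xi_{t-j}&\text{if }u_t=3.\end{cases}$$
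Let $Q_t=\xi_t-\sum_j\nu_j\xi_{t-j}$. Its sum telescopes:
$$\Big|\sum_{t\le T}Q_t\Big|\le K\sum_j\nu_j\min(j,T)=o(T).$$
Suppose that $u_t=\bar u_t$, $u_{t-1}=\bar u_{t-1}$ and $\chi_{t-1}\chi_{t-2}=0$. Using $b+\nu_1=1+\kappa$, we get $Q_t=\chi_{t-1}Q_t'+\chi_{t-2}Q_t''+o_\delta(1)$, where
$$\begin{aligned}Q'_t&=-(1+\beta)-\beta\xi_{t-1}-\textstyle\sum_{j\ge1}\nu_j\xi_{t-j},\\ Q''_t&=(1+\kappa)(1+\beta+\beta\xi_{t-2})-\textstyle\sum_{j\ge2}\nu_j\xi_{t-j}.\end{aligned}$$
All these quantities are $\mathcal O(K)$ on every outcome.

The actions $u_1,\dots,u_s$ are independent of $\chi_s$. Hence $Q'_t$ is independent of $\chi_{t-1}$, and $Q''_t$ is independent of $\chi_{t-2}$. Take expectations, average over $t$, and bound the exceptional event by Lemma A.1. This gives
$$\eta\,\big|\kappa(1+\beta)-(2-\nu_1-\kappa\beta)\bar\xi\big|\le o(\eta)+o_\delta(1)+\mathcal O(c_0/\Delta)+o_T(1).$$
Choose $\eta$, $\delta$, $c_0$ and the lower bound on $T$, in this order, to make the right side at most $\eta\kappa/2$. Since $0<2-\nu_1-\kappa\beta<2$, we conclude that
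$$\bar\xi\ge\kappa/4. \tag{10}$$

Choose $N$ such that $\Omega=\sum_{j\le N}\omega_j$ satisfies $\log\Omega\ge-\kappa/(16\Lambda)$. Truncating (5) and applying Jensen's inequality,
$$\log r_t\ge\log\Omega+\sum_{j\le N}\frac{\omega_j}\Omega\Big(\log r_{t-j}+\log(1+\xi_{t-j}/\Lambda)\Big).$$
Sum over $t\le T$, and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The terms in $\log r$ telescope, leaving
$$N\max_{t\le T}\log r_t\ge T\log\Omega+\sum_{t\le T}\Big(\frac{\xi_t}\Lambda-\frac{K^2}{\Lambda^2}\Big)-N.$$
By (10) and $K^2/\Lambda=\kappa/8$, the lemma holds with $\lambda=\kappa/(16\Lambda N)$. ∎

#### Step 4: exponential growth forces regret

Define $V_t=\tau^{-2}+\sum_{s=1}^tr_s^2$ and $\iota_t=r_t^2/V_t\in(0,1)$. Consecutive values of $r$ differ by a factor of at most 2. Hence $V_t\le5V_{t-1}$ and $\iota_t\ge\iota_{t-1}/20$.

**Lemma A.5.** *Fix $\eta$ and a small $\delta$. For every $c_1>0$ there is $c_2>0$ such that, for $t\ge3$,*
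$$\mathbb P(\iota_{t-1}\ge c_1)\ge c_1\quad\Longrightarrow\quad\mathbb E\rho_t\ge c_2.$$

*Proof.* Let $D=(\bar x_t(1)-\bar x_t(2),\ \bar x_t(3)-\bar x_t(2))$. Write $D=D^0+\mathbf M(\varepsilon_{t-1},\varepsilon_{t-2})^\top$, where $D^0$ collects the intercepts and the older noise. At $\delta=0$, the rows of $\mathbf M$ are $(\beta-b)(1,d)$ and $-(G_1,G_2)$. The identity
$$\sum_jG_jz^j=(1-z)^{-d}\Big(bz+\sum_j\nu_jz^j\Big)$$
gives $G_2-dG_1=\nu_2>0$. So $\mathbf M$ is invertible for small $\delta$.

Both $D^0$ and $\iota_{t-1}$ are determined by $\mu$, the seed and the noise up to time $t-3$. The second moment of $D^0$ is bounded uniformly in $t$. With probability at least $c_1/2$, therefore, $\iota_{t-1}\ge c_1$ and $D^0$ lies in a fixed ball. The pair $(\varepsilon_{t-1},\varepsilon_{t-2})$ is independent of these variables and has a positive continuous density. It follows that the event
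$$E=\big\{\iota_t\ge c_1/20,\ \ D\in[-\tfrac23,-\tfrac13]\times[-4K-2,-4K-1]\big\}$$
has probability at least some constant $c_3>0$.

Let $\mathcal H$ consist of the seed and $(y_s,\chi_s)_{s<t}$. It determines $u_t$, $r_t$ and $V_t$. Given $\mathcal H$, the likelihood of $\mu$ is proportional to $\prod_{s<t}\exp\big(-(\varepsilon_s^\mu-\chi_s+\eta)^2/(2\eta^2)\big)$. The posterior is thus Gaussian, with precision
$$P=\tau^{-2}+\eta^{-2}\sum_{s<t}\dot\varepsilon_s^2\le(2K/\eta)^2V_t.$$
The inequality uses $|e_s|\le Kr_s$ and the fact that $(1-B)^d$ has $\ell_2$ operator norm at most 2. The variable $Z=\sqrt P\,(\mu-\mathbb E[\mu\mid\mathcal H])$ is standard normal and independent of $\mathcal H$. Write $\rho_t=\rho(\mathcal H,Z)$.

Hold $\mathcal H$ fixed and increase $\mu$ by $(1+\beta)/r_t$. By (2), (4) and (6),
$$\begin{aligned}S_t(1)-S_t(2)&=r_t+\beta r_{t-1}+(\beta-b)e_{t-1}\ge r_t,\\ |S_t(3)-S_t(2)|&\le K\Big(r_{t-1}+\sum_j\nu_jr_{t-j}\Big)\le4Kr_t.\end{aligned}$$
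So the first coordinate of $D$ rises by at least 1, and the second moves by at most $4K$. On $E$, action 2 is best before the shift and action 1 is best after it, each by a margin of at least $1/3$. The action played is unchanged, so on $E$,
$$\rho(\mathcal H,Z)+\rho(\mathcal H,Z+s)\ge\tfrac13,\qquad s=\frac{(1+\beta)\sqrt P}{r_t}\le s_0:=\frac{4K}\eta\sqrt{\frac{20}{c_1}}.$$
Choose $z_0$ with $\mathbb P(|Z|>z_0)\le c_3/2$, and integrate over $E\cap\{|Z|\le z_0\}$. The shift $s$ is $\mathcal H$-measurable. On this event, the normal density at $Z$ is at most $\exp(z_0s_0+s_0^2/2)$ times the density at $Z+s$. Therefore
$$\big(1+\exp(z_0s_0+s_0^2/2)\big)\,\mathbb E\rho_t\ge c_3/6.\qquad∎$$

#### Step 5: conclusion

Let $\exp(-\lambda T/4)\le\tau\le\eta$. If $\mathbb E\sum_t\rho_t>c_0T$, then (c) holds. Otherwise Lemma A.4 gives, for large $T$,
$$5\,\mathbb E\sum_{t\le T}\iota_t\ge\mathbb E\log\frac{V_T}{V_0}\ge2\lambda T-2-\frac{\lambda T}2\ge\lambda T.$$
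Take $c_1=\lambda/15$. A round with $\mathbb P(\iota_t\ge c_1)<c_1$ has $\mathbb E\iota_t\le2c_1$. So at least $c_1T$ rounds have $\mathbb P(\iota_t\ge c_1)\ge c_1$. Lemma A.5 gives $\mathbb E\sum_t\rho_t\ge c_2(c_1T-2)$, which proves (c).

The filters are square summable, so $R_\mu(\pi,T)\le C(1+|\mu|)T$ for a constant $C$. For (a), apply (c) with $\mu_0=\mu^\circ$ and a fixed $\tau$ so small that the values $\mu\notin I$ contribute at most $cT/2$. Then halve $c$.

For (b), let $F(\mu)=\limsup_TR_\mu(\pi,T)/T$. By (c) and the reverse Fatou lemma, $\mathbb E_{\mu\sim\mathcal N(\mu_0,\tau^2)}F(\mu)\ge c$ for every small $\tau$. Letting $\tau\to0$ gives $F(\mu_0)\ge c$ at every Lebesgue point $\mu_0\in I$ of $F$. ∎

### A.5 Proof of Theorem 4.3

*Linear regime.* Add copies of action 3 and set the autoregressive coefficients to zero. Theorem 4.2(a) then gives $R^*(T)=\Omega(T)$.

Conversely, for $p\ge1$ the recursion in Appendix A.1 gives
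$$|x_t|\le\sum_{s\le t}\Gamma^{\lceil(t-s)/p\rceil}\Big(m+\sum_u\Big|\sum_jh_j(u)\varepsilon_{s-j}\Big|\Big).$$
For $p=0$ only the term $s=t$ is present. Since $d_+<1/2$, the right side has bounded expectation. Every policy thus has regret $\mathcal O(T)$.

*Square-root regime.* The upper bound is Theorem 4.1. For the lower bound, take $\mathcal N(0,\sigma^2)$ noise and $d_0=0$. Give every action $\theta(u)=0$, $d(u)=d_-$ and no autoregression.

Let $\Delta=\min(m,\sigma)/(2\sqrt T)$, and compare $\phi_0(u)=\Delta\mathbf 1\{u=1\}$ with $\phi_0(u)=\Delta\mathbf 1\{u=2\}$. The transformed observations $(1-B)^{d_-}y_t$ have independent Gaussian noise, and their conditional means under the two instances differ by at most $2\Delta$. The Kullback–Leibler divergence is therefore at most $2\Delta^2T/\sigma^2\le1/2$. By Pinsker's inequality, every policy has regret at least $\Delta T/4$ on one of the two instances. ∎
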